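\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\xa}{x_{\mathrm{abs}}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\IP}{\mathsf{IP}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Encrypted Policy Synthesis under Stochastic Transitions\\ with Depth Logarithmic in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a homomorphically encrypted algorithm for relative-entropy-regularized reinforcement learning that allows stochastic transitions and needs no help from the client between input and output. The error bound of Suh, Jang, Teranishi, and Tanaka covers deterministic transitions. In the worst case, their method needs depth linear in the horizon $H$ and a number of precision bits linear in $L$, the largest optimal value divided by the regularization constant. Our algorithm reaches accuracy $\epsilon$ in $\calO(L+\log\log(1/\epsilon))$ rounds, each of depth logarithmic in $H$, with logarithmically many bits. The policy loss is quadratic in $\epsilon$. Lower bounds show that the depth and the error floor have the optimal dependence on $H$ within the error model. For deterministic transitions, the depth can be made polylogarithmic in all parameters.
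\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{M}{odel-based} reinforcement learning (RL) separates acquiring a model from planning with it. Planning is a natural job for a cloud server, but the model is often what its owner most wants to keep secret. Encrypted control \cite{kogiso,survey} addresses this conflict with homomorphic encryption (HE), under which a server adds and multiplies numbers that it cannot read. Two resources then become scarce. One is the multiplicative depth, which determines the number of successive bootstrappings. The other is the precision of the encrypted arithmetic.

The first obstacle to encrypted planning is the $\min$ in the Bellman equation. In \cite{suh21}, the client decrypts and evaluates it at every iteration. Suh, Jang, Teranishi, and Tanaka \cite{source} removed this interaction by using relative-entropy-regularized RL (RERL). For deterministic transitions and undiscounted costs, the exponential of the RERL value function solves a linear equation \cite{todorov}. Their main theorem bounds the error of an encrypted fixed-point iteration for that equation.

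Three difficulties remain. First, the linearity depends on both assumptions \cite{suh25}. With stochastic transitions, the linear equation describes an agent that can influence its own luck \cite{levine}. Second, the exponential of the value can be far smaller than the encryption noise, so an absolute error bound may say nothing about the value or the policy. Third, an iteration looks only one step ahead, so the depth grows linearly with the horizon. This last difficulty persists if the Bellman operator is evaluated through polynomial approximations of $\min$ or softmax \cite{comparison,softmax}.

This paper addresses all three in the client-server architecture of \cite{source}. Its contributions are as follows.
\begin{itemize}
\item We solve stochastic RERL by a sequence of linear equations. The convergence is global and quadratic, with a sharp rate that does not involve the horizon or the size of the model (Theorem~\ref{thm:exact}).
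\item We turn this sequence into an encrypted algorithm and bound its value error and policy loss with explicit constants (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This is the main result.
\item In the deterministic setting of \cite{source}, we obtain polylogarithmic depth and logarithmic precision together (Theorem~\ref{thm:det}).
\item We prove lower bounds on the error floor and on the depth (Proposition~\ref{prop:lower}).
\end{itemize}

Several ingredients come from earlier work. We modify costs by potential-based shaping \cite{ng}. Arriojas et al.\ \cite{arriojas} already reduce stochastic RERL to unconstrained inference problems, by iteratively biasing the dynamics and the rewards. An exponential Bellman residual is used in \cite{garg}. Our iteration is of Newton type, as is policy iteration \cite{puterman}. Local quadratic convergence of regularized policy iteration is proved in \cite{cen,li}, with estimates that involve the horizon. Repeated squaring and Newton-type inversion are established tools in HE \cite{comparison,adamek}. To our knowledge, the horizon-free rate, the polynomial update that retains it, and the resulting encrypted guarantees are new.

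\emph{Notation:} We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\one$ for the all-ones vector. Products, quotients, scalar functions, and inequalities of vectors are taken entrywise. A scalar added to or compared with a vector stands for a constant vector.

\section{Preliminaries}

\subsection{Fully Homomorphic Encryption - Error Model}\label{sec:he}
We use CKKS with bootstrapping \cite{ckks,boot}, with real messages \cite{real} and one number per ciphertext. The server has two kinds of operation. It can add or subtract ciphertexts. It can also form an inner product $\IP$, by multiplying pairs, summing, and then rescaling and bootstrapping once. We assume that, for some $\delta>0$,
\begin{equation}\label{eq:model}
\begin{gathered}
|\Dec(\Enc(x))-x|\le\delta,\qquad \Dec(\mathbf c\pm\mathbf c')=\Dec(\mathbf c)\pm\Dec(\mathbf c'),\\
\big|\Dec(\IP(\mathbf c,\mathbf c'))-\textstyle\sum_i\Dec(\mathbf c_i)\Dec(\mathbf c_i')\big|\le\delta .
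\end{gathered}
\end{equation}
The errors are otherwise arbitrary. Factors in $\IP$ may be public constants, whose encoding error is included in $\delta$.

This is the fixed-point description of CKKS used in \cite[Lemma~1]{source} and \cite{softmax}, stated for inner products. In \cite{source}, $\delta\in\calO(N/\Delta)$ for ring dimension $N$ and scaling factor $\Delta$. Rescaling each product separately would multiply $\delta$ by the length of the inner product, which changes none of our asymptotic bit counts. The model presumes that the modulus accommodates the messages, so we also bound their size.

The \emph{depth} of a circuit is the largest number of $\IP$ operations on a path. Its \emph{precision} is $p:=\lceil\log_2(1/\delta)\rceil$ bits.

\subsection{Relative-Entropy-Regularized Reinforcement Learning}
Consider states $\mathcal X=\{q_1,\dots,q_S,\xa\}$, a set of $U$ actions, transition probabilities $P(x'|x,u)$, and costs $C(x,u)\ge0$. The state $\xa$ is absorbing and free of cost. Given a default policy $b$ and $\lambda>0$, the value of a policy $\pi$ is
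\[
V^\pi(x)=\sum_{t\ge0}\mathbb E^\pi\Big[\Big(C(x_t,u_t)+\lambda\log\frac{\pi(u_t|x_t)}{b(u_t|x_t)}\Big)\mathbb I\{x_t\ne\xa\}\ \Big|\ x_0=x\Big]\ \ge0 .
\]
Let $V^*$ be the optimal value and $v^*:=V^*/\lambda$. Vectors in $\mathbb R^S$ are indexed by the non-absorbing states. Let $P_u$ be the $S\times S$ matrix of the probabilities $P(x'|x,u)$, and put
\[
\ell_u(x):=C(x,u)/\lambda-\log b(u|x)\in[0,\infty].
\]

The assumptions of \cite{source} are (A-1) deterministic transitions, (A-2) undiscounted costs, and (A-3) reachability of $\xa$ with positive costs elsewhere. We need only the following.
\begin{itemize}
\item[(B)] The vector $v^*$ is finite, the numbers $\pi^*_u:=\exp(v^*-\ell_u-P_uv^*)$ satisfy the Bellman equation $\sum_u\pi_u^*=1$, and the policy $\pi^*$ reaches $\xa$ almost surely from every state.
\end{itemize}
Let $h(x)$ be the expected absorption time under $\pi^*$. With $P^*:=\sum_u\diag(\pi_u^*)P_u$, we have $h=1+P^*h$ and $(P^*)^i\to0$.

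Under (A-2) and (A-3), \cite[Lemma~2]{source} states that $v^*$ is finite, that the Bellman equation holds, and that $\pi^*$ is optimal. Then $h\le V^*/C_{\min}$, where $C_{\min}>0$ is the least cost at a non-absorbing state, so (B) holds. A problem with discount factor $\gamma<1$ also satisfies (B): multiply its transition probabilities by $\gamma$ and send the remaining mass to $\xa$, which gives $h=1/(1-\gamma)$.

The client publishes positive integers $L\ge\|v^*\|$ and $H\ge\|h\|$. We call $H$ the \emph{horizon}.

Under (A-1)--(A-3), the vector $Z^*=e^{-v^*}$ solves $Z^*=A_0Z^*+w_0$, with $A_0,w_0$ as defined below. The main theorem of \cite[Theorem~2]{source} states that the encrypted iteration of this equation satisfies
\begin{equation}\label{eq:old}
\|\tilde Z_k-Z^*\|<c\Big(\alpha^k(\|Z_0-Z^*\|+\beta_0')+\frac{\beta'}{1-\alpha}\Big).
\end{equation}
Here $\|A_0^k\|\le c\alpha^k$ with $\alpha<1$, while $\beta_0'\in\calO(\delta)$ and $\beta'\in\calO(S\delta)$.

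\section{Main Results: Encrypted Synthesis under Stochastic Transitions}
We first derive the iteration in exact arithmetic, then give its encrypted form, and then analyze the errors. Assumption (B) holds throughout.

\subsection{Shaped Linear Equations and a Horizon-Free Rate}
For an estimate $v\in\mathbb R^S$ of $v^*$, define
\begin{equation}\label{eq:shaped}
a_u:=\exp(v-\ell_u-P_uv),\qquad A:=\sum_u\diag(a_u)P_u,\qquad w:=\sum_u a_u\,P(\xa|\cdot,u),\qquad r:=1-\sum_ua_u .
\end{equation}
Note that $(I-A)\one=r+w$. The choice $v=0$ gives the pair $A_0,w_0$ of \cite{source}. A general $v$ gives the same construction for costs shaped by the potential $v$.

We call $v$ a \emph{subsolution} if $r\ge0$. In that case $\|A\|\le1$. Since $C\ge0$, the zero vector is a subsolution.

For $f\in\mathbb R^S$, extended by $f(\xa)=0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\exp(P_uf)\le\sum_{x'\in\mathcal X}P(x'|\cdot,u)e^{f(x')},\qquad\text{hence}\qquad \sum_ua_u\exp(P_uf)\le Ae^f+w .
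\end{equation}
Both are equalities under (A-1). The next lemma shows that one linear solve estimates the gap $v^*-v$ within a factor independent of $H$.

\begin{lem}\label{lem:gap}
Let $v$ be a subsolution, $g:=v^*-v$, and $m\ge\|g\|$. Then $g\ge0$, the series $G:=\sum_{i\ge0}A^i=(I-A)^{-1}$ converges, and
\begin{gather}
\frac{g}{1+m}\le Gr\le 1-e^{-g}\le\min\{1,g\},\label{eq:sandwich}\\
G\one\le2h+2Hm\min\{1,g\}.\label{eq:green}
\end{gather}
\end{lem}
\begin{proof}
We have $a_u=\pi_u^*\exp(P_ug-g)$. By convexity, $1\ge\sum_ua_u\ge\exp(P^*g-g)$. Hence $g\ge P^*g$, and iterating gives $g\ge0$.

Let $f\ge0$ be any vector. From $e^t\ge1+t$,
\[
\sum_u\pi_u^*e^{P_uf-f}=\sum_ua_ue^{(g-f)-P_u(g-f)}\ge(1-r)(1+g-f)-A(g-f).
\]
Since $r\ge0$ and $g-f\le m$, this implies
\begin{equation}\label{eq:key}
(I-A)(g-f)+1-\sum_u\pi_u^*e^{P_uf-f}\le(1+m)r .
\end{equation}
Take $f=\log(1+h/H)$. By \eqref{eq:jensen}, $e^{P_uf}\le1+P_uh/H$. The sum in \eqref{eq:key} is therefore at most $(H+h-1)/(H+h)\le1-1/(2H)$, and
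\begin{equation}\label{eq:key2}
(I-A)(g-f)+\frac1{2H}\le(1+m)r .
\end{equation}
Apply the nonnegative matrix $\sum_{i<j}A^i$ to \eqref{eq:key2}. The first term becomes $(I-A^j)(g-f)$, which is bounded in $j$. The right side is at most $1+m$, because $r\le(I-A)\one$. Thus $\sum_{i<j}A^i\one$ is bounded, and $G$ converges.

Applying $G$ to \eqref{eq:key} with $f=0$ gives the left inequality of \eqref{eq:sandwich}. By \eqref{eq:jensen}, $e^{-g}=\sum_ua_ue^{-P_ug}\le Ae^{-g}+w$. Hence $e^{-g}\le Gw=1-Gr$, which gives the rest of \eqref{eq:sandwich}. Finally, applying $G$ to \eqref{eq:key2} yields
\[
\frac{G\one}{2H}\le\log(1+h/H)+(Gr-g)+mGr\le\frac hH+m\min\{1,g\}.\qedhere
\]
\end{proof}

The following theorem extends the linear solvability of RERL \cite[Theorem~1]{source} to stochastic transitions.

\begin{thm}\label{thm:exact}
Let $v_0=0$. Given $v_k$, form $A_k,w_k$ by \eqref{eq:shaped}, solve $Z_k=A_kZ_k+w_k$, and set $v_{k+1}=v_k-\log Z_k$. Then every $v_k$ is a well-defined subsolution, and $M_k:=\|v^*-v_k\|$ satisfies
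\begin{equation}\label{eq:rate}
M_{k+1}\le M_k-\log(1+M_k)\le M_k^2/2 .
\end{equation}
The first inequality is the best possible bound in terms of $M_k$ alone. Under (A-1), $v_1=v^*$.
\end{thm}
\begin{proof}
Suppose that $v_k$ is a subsolution with gap $g$. By Lemma~\ref{lem:gap}, $Z_k=1-Gr$ lies between $e^{-g}$ and $1-g/(1+M_k)$. The weights of $v_{k+1}$ are $a_u\exp(P_u\log Z_k)/Z_k$. By \eqref{eq:jensen}, their sum is at most $(A_kZ_k+w_k)/Z_k=1$. So $v_{k+1}$ is a subsolution, and
\[
0\le v^*-v_{k+1}\le g+\log\big(1-g/(1+M_k)\big).
\]
The right side increases with $g$ on $[0,M_k]$, which proves \eqref{eq:rate}. Under (A-1), equality in \eqref{eq:jensen} gives $Z_0=e^{-v^*}$.

For sharpness, take one state and one action, with $\ell=M/H$ and probability $1-1/H$ of staying. Then $M_0=M$ and $v_1=\log(1+H(e^{M/H}-1))$, which tends to $\log(1+M)$ as $H\to\infty$.
\end{proof}

Subsolutions also yield good policies, again with no loss in $H$.

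\begin{lem}\label{lem:policy}
Let $v$ be a subsolution with $\|v^*-v\|\le m$, and define the policy $\pi_u:=a_u/\sum_{u'}a_{u'}$. Then $e^{-m}\pi^*\le\pi\le e^m\pi^*$ and $0\le V^\pi-V^*\le\lambda(e^m-1-m)$.
\end{lem}
\begin{proof}
Put $g=v^*-v$ and $\nu=\log\sum_u\pi_u^*e^{P_ug}$. Then $0\le\nu\le g$, because $g\ge0$ and $v$ is a subsolution. Also $\pi_u=\pi_u^*e^{P_ug-\nu}$, which gives the first claim.

The stage cost of an allowed action, divided by $\lambda$, is $\ell_u+\log\pi_u=v^*-P_uv^*+P_ug-\nu$. The function $\psi(t)=e^m(1-e^{-t})-t$ is concave, vanishes at $0$, and increases on $[0,m]$. For $W:=v^*+\psi(g)\ge0$, it follows that
\begin{align*}
\sum_u\pi_u(\ell_u+\log\pi_u+P_uW)&\le v^*-\nu+\sum_u\pi_u\big(P_ug+\psi(P_ug)\big)\\
&=v^*-\nu+e^m(1-e^{-\nu})=v^*+\psi(\nu)\le W .
\end{align*}
Iterating shows that the expected cost of any finite number of steps is at most $\lambda W$. Hence $V^\pi\le\lambda W\le V^*+\lambda\psi(m)$.
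\end{proof}

\subsection{Encrypted Policy Synthesis}\label{sec:alg}
The exact step is $-\log(1-y)$, where $(I-A)y=r$. We make three changes to it. The logarithm is replaced by a damped quadratic polynomial. The inverse is replaced by a product of repeated squares. The residual is lowered by a margin $\beta$, so that noise cannot destroy the subsolution property.

Let $R$ be the least power of two with $R\ge16(L+p)$, and let $n$ be the least power of two with $n\ge32HL$. Set
\begin{equation}\label{eq:param}
d:=\log_2(nR),\qquad\beta:=128(S+U)R\delta .
\end{equation}
Define the public sequences
\begin{equation}\label{eq:m}
m_0:=L,\qquad m_{k+1}:=\frac{10m_k^2}{1+10m_k}+4\beta H,\qquad\eta_k:=\frac{1+m_k}{1+9m_k}\in\big(\tfrac19,1\big].
\end{equation}

The client encrypts the entries of $P_u$ and of $\bar\ell_u:=\min\{\ell_u,2L+p\}$. The server starts from the noiseless zero ciphertext, so $\tilde v_0=0$. In round $k$ it evaluates the following on ciphertexts:
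\begin{subequations}\label{eq:alg}
\begin{align}
t_u&\leftarrow R^{-1}(\tilde v_k-\bar\ell_u-P_u\tilde v_k),& \hat a_u&\leftarrow\Big(\sum_{i=0}^pt_u^i/i!\Big)^R,\label{eq:a1}\\
B_0&\leftarrow\sum_u\diag(\hat a_u)P_u,& B_{j+1}&\leftarrow B_j^2\quad(j=0,\dots,d-2),\\
y_d&\leftarrow1-\beta-\sum_u\hat a_u,& y_j&\leftarrow y_{j+1}+B_jy_{j+1}\quad(j=d-1,\dots,0),\label{eq:a3}\\
\hat s&\leftarrow\eta_ky_0,& \tilde v_{k+1}&\leftarrow\tilde v_k+\hat s+\hat s^2 .
\end{align}
\end{subequations}
In \eqref{eq:a1}, $t^i$ is computed as $t^{\lceil i/2\rceil}t^{\lfloor i/2\rfloor}$, and the $R$-th power by $\log_2R$ squarings. In \eqref{eq:a3}, the highest power is applied first. This order keeps the residual of the linear solve small.

A round has depth at most $2d+2\log_2R+5\le4d$ and uses $\calO(S^3d+S^2U+SU(p+\log R))$ multiplications. After $T$ rounds, the client decrypts $\tilde v_T$ and forms the policy of Lemma~\ref{lem:policy} in one pass over its model. The circuit depends only on $S,U,L,H,\delta$, and $T$.

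\subsection{Convergence and Error Analysis}
From now on, each variable assigned in \eqref{eq:alg} denotes its decrypted value, errors included. We impose the precision condition
\begin{equation}\label{eq:cond}
\beta\le\frac1{512HL}.
\end{equation}
We begin with an elementary estimate for inexact squaring.

\begin{lem}\label{lem:square}
Let $X$ and $Y_0,Y_1,\dots$ be square matrices with $\|Y_0-X\|\le\theta$ and $\|Y_{j+1}-Y_j^2\|\le\theta$. Let $\kappa=\max\{1,\|X\|\}$. If $2^{j+1}\theta\le1$, then $\|Y_j-X^{2^j}\|\le2^{j+2}\theta\kappa^{2^j}$.
\end{lem}
\begin{proof}
The numbers $D_j=\kappa^{-2^j}\|Y_j-X^{2^j}\|$ satisfy $D_{j+1}\le2D_j+D_j^2+\theta$. Hence $1+D_{j+1}+\theta\le(1+D_j+\theta)^2$. It follows that $D_j\le\exp(2^{j+1}\theta)-1\le2^{j+2}\theta$.
\end{proof}

The next lemma shows that all errors of a round amount to a one-sided perturbation of the residual, whose size does not grow with $H$.

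\begin{lem}\label{lem:round}
Assume \eqref{eq:cond}. Suppose that $v=\tilde v_k$ is a subsolution with $\|v^*-v\|\le L$, and form $A,r$ from $v$ by \eqref{eq:shaped}. Then there is $y\in\mathbb R^S$ such that
\begin{equation}\label{eq:round}
\tilde v_{k+1}=v+\eta_ky+(\eta_ky)^2,\qquad r-2\beta\le(I-A)y\le r .
\end{equation}
All messages in the round have modulus at most $R$.
\end{lem}
\begin{proof}
Put $\omega:=\beta/4=32(S+U)R\delta$. Condition \eqref{eq:cond} gives
\[
(S+U)R\delta\le2^{-16},\qquad n\omega\le1/32,\qquad d\le p\le R/16 .
\]
Lemma~\ref{lem:gap} gives $\|v\|\le L$ and $\|G\|\le4HL\le n/8$. In particular, $2\beta\|G\|\le1/64$.

\emph{Step 1: the weights.} Fix a state and an action, and let $\bar t=v-\bar\ell_u-P_uv$ be the exact value. If $\bar\ell_u=\ell_u$, then $e^{\bar t}=a_u\le1$. Otherwise $a_u\le e^{\bar t}\le e^{-p}\le\delta$. In both cases, $-R/4\le\bar t\le0$ and $|e^{\bar t}-a_u|\le\delta$. By \eqref{eq:model},
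\[
|Rt_u-\bar t|\le(SL+2+R)\delta\le2SR\delta .
\]
Hence $|t_u|\le1/3$, $e^{Rt_u}\le1.01$, and $|e^{Rt_u}-e^{\bar t}|\le4SR\delta e^{\bar t}$.

By induction, each computed power of $t_u$ has error at most $4\delta$, since $(2/3+4\delta)4\delta+\delta\le4\delta$. The computed Taylor sum is therefore within $4(e-2)\delta+\delta+3^{-p}\le5\delta$ of $e^{t_u}$. Lemma~\ref{lem:square} gives $|\hat a_u-e^{Rt_u}|\le21R\delta$. Altogether,
\[
|\hat a_u-a_u|\le4SR\delta a_u+22R\delta,\qquad\text{so}\qquad\sum_u|\hat a_u-a_u|\le22(S+U)R\delta .
\]
In particular $\sum_u|\hat a_u|\le2$. Encrypting $P_u$ and forming $B_0$ then add at most $3S\delta$ to the error of a row. Thus
\begin{equation}\label{eq:B0}
\|B_0-A\|\le\omega,\qquad\|y_d-(r-\beta)\|\le\omega .
\end{equation}

\emph{Step 2: the matrix powers.} Define $B_d:=B_{d-1}^2$ and $E_j:=B_{j+1}-B_j^2$, so that $\|E_j\|\le S\delta$. By Lemma~\ref{lem:square},
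\begin{equation}\label{eq:Bj}
\|B_j-A^{2^j}\|\le2^{j+2}\omega\le1/8\qquad(2^j\le n).
\end{equation}
The vectors $A^i\one$ are nonincreasing in $i$. Hence $\|A^n\|\le\|G\|/n\le1/8$, and $G_j:=(I-A^{2^j})^{-1}$ satisfies
\begin{equation}\label{eq:Gj}
0\le G_j\le G\ \text{ entrywise},\qquad\|G_j\|\le1+2^{-j}\|G\| .
\end{equation}
At $2^j=n$ we have $2\|B_j\|\le1/2$. Moreover, $2\|B_{j+1}\|\le\max\{(2\|B_j\|)^2,4S\delta\}$. It follows that $\|B_j\|\le1/4$ for $2^j\ge n$, and that $2\|B_d\|\le\max\{2^{-R},4S\delta\}=4S\delta$. In particular, $\|I-B_j\|\le3$ for every $j$.

\emph{Step 3: the linear solve.} Write $y_j=(I+B_j)y_{j+1}+\zeta_j$ with $\|\zeta_j\|\le\delta$. Then
\[
(I-B_j)y_j=(I-B_{j+1})y_{j+1}+E_jy_{j+1}+(I-B_j)\zeta_j .
\]
We prove $\|y_j\|\le2$ by downward induction. It holds for $j=d$ by \eqref{eq:B0}. Suppose it holds for all indices above $j$. Summing the last identity over the indices $j,\dots,d-1$ gives
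\[
\|(I-B_j)y_j-y_d\|\le4S\delta+d(2S+3)\delta\le\omega/2 .
\]
With \eqref{eq:B0}, we obtain
\begin{equation}\label{eq:res}
\|(I-B_j)y_j-(r-\beta)\|\le3\omega/2,\qquad\text{so}\qquad\|(I-B_j)y_j-r\|\le2\beta .
\end{equation}
If $2^j\ge n$, then $\|y_j\|\le\frac43(1+2\beta)\le2$. If $2^j\le n/2$, write
\[
y_j=G_j\big[(I-B_j)y_j+(B_j-A^{2^j})y_j\big].
\]
Using $0\le G_jr\le Gr\le1$ and \eqref{eq:Bj}--\eqref{eq:res},
\[
\|y_j\|\le1+2\beta\|G\|+4\omega(2^j+n/8)\|y_j\|\le\tfrac{65}{64}+\tfrac18\|y_j\| .
\]
So $\|y_j\|\le2$ in this case too. At $j=0$, \eqref{eq:B0} and \eqref{eq:res} give
\begin{equation}\label{eq:y0}
\|(I-A)y_0-(r-\beta)\|\le7\omega/2 .
\end{equation}

\emph{Step 4: the update.} By \eqref{eq:y0}, $y_0\ge-2\beta G\one\ge-1/64$. The vector $\hat s$ is within $\delta$ of $\eta_ky_0$, and $\tilde v_{k+1}-v$ is within $\delta$ of $\hat s+\hat s^2$. The map $t\mapsto t+t^2$ has slope at least $1/2$ on $[-1/4,\infty)$. Hence $\tilde v_{k+1}-v=s+s^2$ for some $s$ with $\|s-\eta_ky_0\|\le3\delta$.

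Put $y=s/\eta_k$. Then $\|(I-A)(y-y_0)\|\le54\delta\le\omega/2$, which together with \eqref{eq:y0} proves \eqref{eq:round}. The estimates above also bound every message by $R$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Assume (B) and \eqref{eq:cond}. For all errors allowed by \eqref{eq:model} and all $k\ge0$, the decrypted iterate $\tilde v_k$ is a subsolution and $0\le v^*-\tilde v_k\le m_k$. For $k\ge k_0:=13L+16$,
\begin{equation}\label{eq:main}
\|\tilde v_k-v^*\|\le m_k\le\max\big\{2^{-2^{k-k_0}},\ 8\beta H\big\}.
\end{equation}
Moreover, at every state $x$,
\begin{equation}\label{eq:floor}
\limsup_{k\to\infty}|\tilde v_k(x)-v^*(x)|\le5\beta h(x).
\end{equation}
\end{thm}
\begin{proof}
\emph{The sequence $m_k$.} We have $m_k-m_{k+1}=m_k/(1+10m_k)-4\beta H$ and $4\beta H\le1/128$. The map in \eqref{eq:m} is increasing and $m_1<m_0$, so the sequence is nonincreasing. A step lowers it by at least $1/13$ while $m_k\ge1$, by at least $0.042$ while $m_k\ge1/10$, and by at least $0.012$ while $m_k\ge1/40$. Hence $m_k\le1/40$ after $13(L-1)+22+7=k_0$ steps.

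Also, $20m_{k+1}\le\max\{(20m_k)^2,160\beta H\}$ and $160\beta H\le1$. By induction, $20m_{k_0+j}\le\max\{2^{-2^j},160\beta H\}$. This gives the second inequality of \eqref{eq:main}.

We prove the first assertion by induction on $k$. It holds for $k=0$. Assume it for $k$, and write $m=m_k\le L$, $\eta=\eta_k$, and $g=v^*-\tilde v_k$. Let $y$ be given by Lemma~\ref{lem:round}, and put $s=\eta y$. Applying $G$ to \eqref{eq:round} and using \eqref{eq:sandwich},
\begin{equation}\label{eq:ybound}
\frac g{1+m}-2\beta G\one\le y\le\min\{1,m\}.
\end{equation}

\emph{The next iterate is a subsolution.} If $m\le1$, then $\eta m\le1/5$ and $\eta(1+m)\le1$. If $m\ge1$, then $\eta\le1/5$. In both cases, \eqref{eq:ybound} gives
\[
-1/64\le s\le1/5,\qquad\eta+s\le1 .
\]
The function $\phi(t)=e^{-t-t^2}$ is concave on $[-1/64,1/5]$, because $\phi''=((1+2t)^2-2)\phi$. At each state $x$, apply \eqref{eq:jensen} and then bound $\phi$ by its tangent at $s(x)$. This gives
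\[
\exp\big(-P_u(s+s^2)\big)\le\phi(s)\big(1+(1+2s)(s-P_us)\big).
\]
The weights of $\tilde v_{k+1}$ are $a_u'=a_u\exp(-P_u(s+s^2))/\phi(s)$. Since $(I-A)s\le\eta r$,
\begin{align*}
\sum_ua_u'&\le1-r+(1+2s)\big((I-A)s-rs\big)\\
&\le1-r+(1+2s)(\eta-s)r\\
&\le1-r+(1+2s)(1-2s)r\le1 .
\end{align*}
Thus $\tilde v_{k+1}$ is a subsolution. By Lemma~\ref{lem:gap}, its gap $g'$ is nonnegative.

\emph{The gap shrinks.} From $g'\le g-\eta y$, \eqref{eq:ybound}, and \eqref{eq:green},
\begin{equation}\label{eq:step}
g'\le\frac{9m}{1+9m}\,g+4\beta Hm\min\{1,g\}+4\beta h .
\end{equation}
For $0<m\le L$, we have $\min\{1,m\}(1+9m)(1+10m)\le110Lm$. Since $440\beta HL\le1$,
\[
4\beta Hm\min\{1,m\}\le\frac{m^2}{(1+9m)(1+10m)}=\frac{10m^2}{1+10m}-\frac{9m^2}{1+9m}.
\]
So \eqref{eq:step} gives $g'\le m_{k+1}$, which completes the induction.

Finally, \eqref{eq:step} implies $g'\le10m_kg+4\beta h$. For large $k$ we have $m_k\le8\beta H\le1/64$. The limit superior of the gap is therefore at most $4\beta h/(1-10/64)\le5\beta h$.
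\end{proof}

For a target accuracy $\epsilon\in(0,1/2]$, write $\Gamma:=\log_2(4SUHL/\epsilon)$.

\begin{cor}\label{cor:main}
Suppose that $\beta\le\min\{1/(512HL),\epsilon/(8H)\}$, and let $T=13L+16+\lceil\log_2\log_2(1/\epsilon)\rceil$. The value $\lambda\tilde v_T$ and the client's policy $\pi$ satisfy
\[
\|\lambda\tilde v_T-V^*\|\le\lambda\epsilon,\qquad e^{-\epsilon}\pi^*\le\pi\le e^\epsilon\pi^*,\qquad0\le V^\pi-V^*\le\lambda\epsilon^2 .
\]
This is achieved with $\calO(\Gamma)$ bits of precision and depth $\calO\big((L+\log\log(1/\epsilon))\log(HL\Gamma)\big)$.
\end{cor}
\begin{proof}
The inequalities follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:policy}, and $e^\epsilon-1-\epsilon\le\epsilon^2$. Since $R<32(L+p)$, the condition on $\beta$ holds for some $p\in\calO(\Gamma)$. The depth is at most $4dT$, and $d\in\calO(\log(HL\Gamma))$.
\end{proof}

Theorem~\ref{thm:main} bounds the \emph{relative} error in $Z^*$, whereas \eqref{eq:old} bounds the absolute error. It also gives a floor of the form \eqref{eq:old}. Under (A-1), $P^*=\diag(Z^*)^{-1}A_0\diag(Z^*)$, so $Z^*h=(I-A_0)^{-1}Z^*\le c/(1-\alpha)$. Hence \eqref{eq:floor} yields
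\[
\limsup_{k\to\infty}\|e^{-\tilde v_k}-Z^*\|\le\frac{6c\beta}{1-\alpha}.
\]
Our $\beta$ exceeds $S\delta$ by a factor $\calO((1+U/S)(L+p))$. This costs logarithmically many extra bits when only the absolute error in $Z^*$ matters.

\subsection{Polylogarithmic Depth for Deterministic Transitions}
Under (A-1), the factor $L$ in the depth can also be removed. The construction combines two standard tools: matrix squaring in the logarithmic domain and Chebyshev approximation.

\begin{thm}\label{thm:det}
Assume (A-1) and (B). There is an encrypted circuit of depth $\calO(\Gamma^3)$ that returns $v^*$ within $\epsilon$ using $\calO(\Gamma)$ bits of precision. Its size and its messages are bounded by polynomials in $S,H,L$, and $1/\epsilon$.
\end{thm}
\begin{proof}
Let $Q=\left[\begin{smallmatrix}A_0&w_0\\0&1\end{smallmatrix}\right]$, so that $\|Q\|\le1$. Let $J$ be the least power of two with $J\ge4H/\epsilon$. Under (A-1), $\pi_u^*(x)=e^{-\ell_u(x)}Z^*(x')/Z^*(x)$, where $x'$ is the successor state and $Z^*(\xa)=1$. Hence $Q^J(x,\xa)/Z^*(x)$ is the probability of absorption within $J$ steps under $\pi^*$. This probability is at least $1-H/J\ge1-\epsilon/4$.

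Add $\mu:=\epsilon e^{-L}/(8J(S+1))$ to every entry of $Q$, and call the result $\bar Q$. Then
\[
\|\bar Q^J-Q^J\|\le(1+(S+1)\mu)^J-1\le\epsilon e^{-L}/4 .
\]
Since $Z^*\ge e^{-L}$, the number $-\log\bar Q^J(x,\xa)$ is within $\epsilon/2$ of $v^*(x)$.

The client encrypts the negative logarithms of the entries of $\bar Q$, and the server squares the matrix $\log_2J$ times in this representation. Products become sums. A sum of $S+1$ terms becomes a balanced binary tree of operations
\[
\xi\boxplus\xi':=-\log(e^{-\xi}+e^{-\xi'})=\xi-\log(1+e^{\xi-\xi'}).
\]
This operation is $1$-Lipschitz in the infinity norm. Suppose that each input and each $\boxplus$ has error at most $\epsilon':=\epsilon/(4JS)$. A squaring then doubles the accumulated error and adds at most $S\epsilon'$. So the error never exceeds $J(S+1)\epsilon'\le\epsilon/2$. All exact values lie in $[-1,J\log(1/\mu)]$. The computed arguments therefore satisfy $|\xi-\xi'|\le K$, where $K$ is the least power of two with $K\ge J\log(1/\mu)+2$.

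It remains to evaluate $t\mapsto\log(1+e^{Kt})$ on $[-1,1]$ within $\epsilon'$. We use the following fact \cite[Theorem~8.1]{trefethen}: if a function is analytic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho$, its $i$-th Chebyshev coefficient has modulus at most $2M\varrho^{-i}$. For $\varrho=1+1/K$, the ellipse lies in $|\mathrm{Im}\,t|\le1/K$, and we may take $M\in\calO(K)$. Truncation at a degree $D\in\calO(K\log(K/\epsilon'))$ thus has error at most $\epsilon'/2$.

Compute the Chebyshev polynomials by $\mathsf T_i=2\mathsf T_{\lceil i/2\rceil}\mathsf T_{\lfloor i/2\rfloor}-\mathsf T_{i\bmod2}$, in $\lceil\log_2D\rceil$ layers. Since $|\mathsf T_i|\le1$, an error bound in $[\delta,1]$ grows by a factor of at most $9$ per layer. The evaluation error is then $\calO(KD^5\delta)$, which is at most $\epsilon'/2$ for some $p\in\calO(\Gamma)$. The total depth is $\calO(\log J\cdot\log(S+1)\cdot\log D)\subseteq\calO(\Gamma^3)$.
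\end{proof}

\section{Worked Example and Lower Bounds}
We first show that the costs attributed to \cite{source} belong to its algorithm and not only to its analysis. Let $H\ge2$. Take one state with two deterministic actions, \emph{stay} and \emph{exit}, such that $A_0=1-1/H$ and $w_0=e^{-L}/H$. This is realized by taking $b$ proportional to $(A_0,w_0)$ and $C=-\lambda\log(A_0+w_0)>0$. Then (A-1)--(A-3) hold, $v^*=L$, and $h=H$.

Even without noise, the iteration of \cite{source} has error $(1-1/H)^k(Z_0-Z^*)$. It needs $\Omega(H)$ iterations to halve its initial error. An error $\delta$ in the encryption of $w_0$ moves its limit to $e^{-L}+H\delta$, and so changes the estimate of $v^*$ by $\log(1+H\delta e^L)$. Accuracy $1/2$ therefore requires $\delta<e^{-L}$. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Worst-case resources for computing $v^*$ within $\epsilon$, with $\Gamma=\log_2(4SUHL/\epsilon)$.}\label{tab}
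\begin{tabular}{llll}
\toprule
Method&Transitions&Depth&Bits\\
\midrule
Suh et al.\ \cite{source}&deterministic&$\Omega(H)$&$\Omega(L)$\\
Corollary~\ref{cor:main}&stochastic&$\calO((L+\log\log(1/\epsilon))\log(HL\Gamma))$&$\calO(\Gamma)$\\
Theorem~\ref{thm:det}&deterministic&$\calO(\Gamma^3)$&$\calO(\Gamma)$\\
\bottomrule
\end{tabular}
\end{table}

For instance, let $L=200$, $H=10^6$, and $\epsilon=10^{-3}$. The method of \cite{source} needs more than $318$ bits, and about $6.9\cdot10^6$ iterations to reduce its initial error by the factor $\epsilon$. Corollary~\ref{cor:main} applies with $\delta=2^{-60}$, $d=46$, and $T=2620$, giving depth below $5\cdot10^5$. These figures come from the formulas; we report no implementation.

The next bounds apply to every server that receives our input.

\begin{prop}\label{prop:lower}
Let $H\ge2$. Consider a circuit that receives the ciphertexts of Section~\ref{sec:alg} and whose output decrypts to an estimate of $v^*$. Measure its error in the worst case over all models with the given $S,L,H$ and $U=1$, and over all errors allowed by \eqref{eq:model}.
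\begin{itemize}
\item[(i)] If $SH\delta\le1$, the error is at least $SLH\delta/4$.
\item[(ii)] If $S=L=1$ and the error is at most $1/8$, the depth is at least $\frac12\log_2(H/18)$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Let $\ell=L/H$. In one model, let every entry of $P_u$ be $(1-1/H)/S$. In a second model, lower every entry by $\delta$. Their values are $L$ and $L/(1+SH\delta)$, which differ by at least $SLH\delta/2$. Encryption errors can make the two inputs decrypt identically. If no further errors occur, the outputs agree, so one of them is off by at least $SLH\delta/4$.

(ii) Let $\ell=1/H$, and let $\theta\in[0,1-1/H]$ be the probability of staying. Then $v^*=1/(H(1-\theta))\le1$ and $h\le H$. When no errors occur, a circuit of depth $D$ computes a polynomial $F(\theta)$ of degree at most $2^D$. We have $|F|\le9/8$ on the interval and $F(1-1/H)-F(1-2/H)\ge1/4$. So $|F'|\ge H/4$ somewhere.

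Markov's inequality \cite{borwein} states that $\max|F'|\le2(\deg F)^2\max|F|/\Lambda$ on an interval of length $\Lambda$. Here $\Lambda\ge1/2$, so $H/4\le\frac92\cdot4^D$.
\end{proof}

By (i), the floor \eqref{eq:floor} is optimal for this input format and error model, up to a factor $\calO((1+U/S)(1+p/L))$. By (ii), the depth $\calO(\log H)$ of Corollary~\ref{cor:main} is optimal in order when the other parameters are fixed.

\section{Conclusion}
Encrypted RERL does not need deterministic transitions or undiscounted costs. Reshaping the linear equation by the current value estimate gives a number of rounds independent of the horizon, and it avoids exponentially small unknowns. The resulting algorithm has depth logarithmic in the horizon, uses logarithmically many bits, and guarantees the quality of the policy.

Two limitations remain. A round multiplies matrices, so the smaller depth need not mean fewer operations than in \cite{source} when $S$ is large. Also, for stochastic transitions the depth is linear in $L$, so one-step Bellman iterations may be shallower when $L$ is much larger than $H$. We do not know whether a circuit of polynomial size can have depth polylogarithmic in both $L$ and $H$ in that case.

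\end{document}
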